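\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{sproof}{\begin{proof}[Sketch of Proof]}{\end{proof}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\Gh}{\hat\Gamma}
\newcommand{\Ls}{\mathscr{L}}
\newcommand{\one}{\mathbf{1}}

\title{Sparse Regression with Arbitrarily Missing Irrelevant Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known error bounds for sparse regression with missing values deteriorate when some variables are rarely observed, even if their coefficients are zero. We prove that this loss can be avoided under every missing pattern. For Gaussian data with an unknown, well-conditioned covariance, a single estimator comes within a factor $\log p$ of an oracle that knows the support. Its error bound depends only on how often the relevant variables and the response are observed in pairs. The other variables may be correlated with the relevant ones and yet never be observed together with them. Convex programs based on a least favorable positive semidefinite covariance attain the oracle rate in polynomial time once each relevant pair has order $s^2\log p$ observations, where $s$ is the sparsity. Under the planted clique conjecture, this requirement is necessary up to logarithms, although order $s\log p$ observations suffice statistically.
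\end{abstract}

\section{Introduction}

Large data sets are often assembled from sensors, questionnaires, or studies that cover different variables. Some columns are then almost complete, others are almost empty, and many pairs of columns never occur in the same row. In sparse regression, most of these columns are irrelevant, in the sense that their coefficients are zero. An analyst who knew which ones would delete them, and their missing values would do no harm.

Takada, Fujisawa, and Nishikawa~\cite{TFN} pointed out that the convex conditioned Lasso (CoCoLasso)~\cite{DZ} is far from this ideal: one highly missing column can spoil the whole fit. Their HMLasso reduces the damage by downweighting unreliable covariances. Its guarantee, however, is governed by the smallest observation rate over all pairs of columns. Later minimax rates~\cite{WWBS,RB} also depend on the worst observed variables or pairs. The most localized guarantees we know~\cite{ZA} still require each relevant variable to be observed often with every irrelevant one.

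This last requirement looks unavoidable. To rule out a variable, one normally checks that it is uncorrelated with the residual, and this uses its covariances with the relevant variables. In this paper, we show that the requirement can be removed. It is enough that the unobserved covariances belong to \emph{some} well-conditioned covariance matrix.

Let $S$ be the support, $s=|S|$, and let $n_{jk}$ count the rows in which variables $j$ and $k$ are both observed, with the response as variable $0$. Treating eigenvalue bounds as constants, we obtain the following results.
\begin{itemize}
\item For every missing pattern, we construct an estimator with squared error $O(R(S)\log p)$ for every $S$, where
\[
R(S)=\max_{k\in S\cup\{0\}}\ \sum_{j\in S\cup\{0\}}\frac1{n_{jk}}.
\]
For every pattern and every $S$, an error of order $\min\{R(S),1\}$ is unavoidable even when $S$ is known (Theorems~\ref{th:subset} and~\ref{th:lower}).
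\item We show that one convex program, which uses the least favorable covariance matrix in place of the nearest one, has an error bound involving only the relevant counts. An iterated version attains the oracle rate in polynomial time when these counts are at least of order $s^2\log p$ (Theorems~\ref{th:lf} and~\ref{th:iter}).
\item Under the planted clique conjecture, we show that no polynomial-time estimator is consistent for all patterns when the relevant counts are a small multiple of $s^2/\log p$ (Theorem~\ref{th:hard}).
\end{itemize}
Thus, up to logarithms, missing values in irrelevant variables have no statistical cost relative to the oracle, but they can have a computational cost.

Section~2 reviews earlier methods and defines our estimators. Section~3 states the theorems, and the Appendix contains the complete proofs.

\subsection*{Notations}
For $S\subseteq\{1,\dots,p\}$, let $\bar S=S\cup\{0\}$. The vector $\one_S$ is the indicator of $S$, $e_j$ is a standard basis vector, and $|v|$ is the element-wise absolute value of $v$. For a matrix $A$, $\|A\|$ is the operator norm, $\|A\|_{\rm F}$ is the Frobenius norm, and $A_{ST}$ is a submatrix. For a set $G$ of index pairs, $A_G$ is $A$ with the elements outside $G$ set to zero. We write $\|v\|_\Sigma^2=v^\top\Sigma v$ and $1/0=\infty$. The letters $C$ and $c$ denote positive universal constants.

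\section{Methods}

\subsection{Problem Formulation}
Let $Z_i=(y_i,X_i)\in\mathbb R^{p+1}$, $i=1,\dots,n$, be independent and identically distributed with mean zero and unknown covariance
\[
\Gamma=\begin{bmatrix}\Gamma_{00}&\gamma^\top\\ \gamma&\Sigma\end{bmatrix}.
\]
The target is the regression coefficient $\beta=\Sigma^{-1}\gamma$. With $\theta(b)=(1,-b)$, the prediction risk of $b\in\mathbb R^p$ is
\[
\Ls(b)=\theta(b)^\top\Gamma\theta(b)=\Ls(\beta)+\|b-\beta\|_\Sigma^2 .
\]

We observe $Z_{ij}$ exactly when $M_{ij}=1$. The pattern $M\in\{0,1\}^{n\times(p+1)}$ is \emph{any} fixed matrix. By conditioning, this covers every mechanism that is independent of the data, and it allows missing responses. The pairwise counts and covariances are
\[
n_{jk}=\sum_{i=1}^nM_{ij}M_{ik},\qquad
\Gh_{jk}=\frac1{n_{jk}}\sum_{i=1}^nM_{ij}M_{ik}Z_{ij}Z_{ik},
\]
with $\Gh_{jk}=0$ if $n_{jk}=0$. The blocks of $\Gh$ are denoted by $\hat\Sigma$ and $\hat\gamma$. For a set $S$, and a vector $b$ with support $S$, define
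\[
n_S=\min_{j,k\in\bar S}n_{jk},\qquad
R(S)=\max_{k\in\bar S}\sum_{j\in\bar S}\frac1{n_{jk}},\qquad
V(b)=\sum_{j\in S}\sum_{k\in\bar S}\frac{\theta_k(b)^2}{n_{jk}},
\]
with the convention $R(\emptyset)=0$. None of these quantities involves a column outside $\bar S$. They satisfy $V(b)\le(1+\|b\|_2^2)R(S)$ and $R(S)\le(|S|+1)/n_S$.

Throughout, $\delta\in(0,1)$ is a failure probability, $\ell=\log(ep/\delta)$, $\kappa$ is a lower bound on the eigenvalues of $\Sigma$, and $\Lambda_S=\max\{1,\|\Gamma_{\bar S\bar S}\|\}$. The constant $C_K\ge1$ depends only on the tails of the data and is fixed in Lemma~\ref{lem:row}.

\subsection{Review of Existing Methods}
Loh and Wainwright~\cite{LW} insert unbiased covariance estimates into the Lasso and solve a nonconvex problem. CoCoLasso~\cite{DZ} and HMLasso~\cite{TFN} first replace $\hat\Sigma$ by a nearest positive semidefinite (PSD) matrix $\tilde\Sigma$, in the max norm and in a weighted Frobenius norm, respectively. They then minimize
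\begin{equation}\label{eq:twostage}
b^\top\tilde\Sigma b-2\hat\gamma^\top b+2\lambda\|b\|_1 .
\end{equation}
Yu et al.~\cite{YLSL} take a related approach to blockwise patterns. The guarantees for these methods degenerate when a single pair of columns is never observed.

Wang et al.~\cite{WWBS} studied minimax rates under independent missingness. Risebrow and Berrett~\cite{RB} determined them for homogeneous patterns and for a bounded number of blocks. Their sparse rates contain a maximum over all pairs of blocks. This does not conflict with our results, because a minimax bound may place the support on the worst observed variables.

Two works address uneven missingness more directly. Zheng and Allen~\cite{ZA} analyze a weighted Lasso whose guarantees involve the counts $n_{jk}$ with $j\in S$ and $k$ arbitrary. Stokell and Shah~\cite{SS} order the variables by missing rate and choose among nested models; their oracle inequality concerns complete validation data. Pairs that are never observed also arise in graph quilting~\cite{VDA}, where the goal is to recover a sparse precision matrix.

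The closest method to ours is RIFLE, due to Baharlouei et al.~\cite{RIFLE}. It minimizes the worst ridge loss over PSD matrices whose elements lie in bootstrap intervals. Program~\eqref{eq:lf} below is their formulation, with explicit intervals and no ridge term. They prove consistency under a common missing probability and show that the robust training loss bounds the test loss. The oracle inequality that we prove for this program is, to our knowledge, new.

\subsection{Proposed Methods}
\paragraph{Subset selection with pairwise counts.}
Let $\epsilon(T)=250\sqrt{R(T)\ell}$, and call $T\subseteq\{1,\dots,p\}$ \emph{admissible} if $\epsilon(T)\le1/2$. Put $\hat\epsilon(T)=2\epsilon(T)\|\Gh_{\bar T\bar T}\|$ and define
\begin{equation}\label{eq:subset}
(\hat\beta,\hat T)\in\argmin_{b,\,T}\ \theta(b)^\top\Gh\theta(b)+8\kappa^{-2}\hat\epsilon(T)^2,
\end{equation}
where $T$ is admissible, $\supp b\subseteq T$, and $\|b\|_2^2\le1/\kappa$. This is penalized model selection~\cite{BBM}, with $R(T)$ in place of $|T|/n$. It requires a search over subsets.

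\paragraph{Least favorable covariance.}
If $n_{jk}\ge\ell$, let $I_{jk}$ be the closed interval with center $\Gh_{jk}$ and half-length $W_{jk}=C_K\sqrt{\ell/n_{jk}}$. Otherwise let $I_{jk}=[-1,1]$ and $W_{jk}=1$. Set
\[
\mathcal K=\{(A,g):A\succeq0,\ A_{jk}\in I_{jk},\ g_j\in I_{j0}\ \text{for }1\le j,k\le p\},
\]
and define
\begin{equation}\label{eq:lf}
\tilde\beta\in\argmin_b\ \max_{(A,g)\in\mathcal K}\ b^\top Ab-2g^\top b .
\end{equation}
The objective is a maximum of convex quadratics, so it is convex. Maximizing over $g$ produces the Lasso penalty $2\sum_jW_{j0}|b_j|$. The main difference from~\eqref{eq:twostage} is that the PSD matrix is chosen against $b$, and hence depends on the response. Neither $\kappa$ nor the sparsity is needed.

\subsection{Comparison Using a Simple Example}
The following example is a limiting case of the first missing pattern discussed in~\cite{TFN}, with the response as the third variable. Let $p=2$. Half of the rows contain only $(y,X_1)$, and the others contain only $(y,X_2)$. Let $P_\pm$ be the Gaussian laws with unit variances, $\Sigma_{12}=\pm1/2$, and $\beta=(1/2,0)$. Then $\gamma=(1/2,\pm1/4)$.

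\begin{Proposition}\label{prop:blind}
Let $\tilde\Sigma\succeq0$ be computed from the observed covariates alone, and suppose its diagonal elements converge to $1$ in probability. For any data-dependent $\lambda\ge0$, a minimizer of~\eqref{eq:twostage} is inconsistent under $P_+$ or under $P_-$.
\end{Proposition}

This covers CoCoLasso and HMLasso with every weight exponent. In contrast, the objective in~\eqref{eq:lf} converges to
\[
(|b_1|+|b_2|)^2-b_1\mp b_2/2,
\]
whose unique minimizer is $\beta$ under both laws. The reason is general. The worst risk over all completions of the covariance is at least the true risk, and the two agree at any vector whose support is observed pairwise. If $\beta$ is such a vector, it minimizes both.

\subsection{Algorithms}
Program~\eqref{eq:lf} guards against sampling errors that all point in the worst direction, which can lose a factor $s$ in squared error. We remove this loss by applying the guard only to the step away from a pilot estimate $u$.

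Given a sparsity bound $s$ and a number $\Lambda\ge1$, set
\begin{equation}\label{eq:m}
w=\frac{\kappa}{400s},\qquad m=\frac{C_K^2\Lambda\ell}{w^2},\qquad G=\{(j,k):n_{jk}\ge m\}.
\end{equation}
Covariates with $n_{j0}<m$ receive coefficient zero and are removed. On the remaining covariates, define
\begin{align*}
\mathcal A&=\{A\succeq0:|A_{jk}-\Gh_{jk}|\le2w\text{ for }(j,k)\in G\},\\
\lambda_j(u)&=C_K\Big(\Lambda\ell\sum_{k\ge0:\,(j,k)\in G}\theta_k(u)^2/n_{jk}\Big)^{1/2},\\
F_u(b)&=\max_{A\in\mathcal A}\big\{b^\top Ab+(2b-u)^\top(\hat\Sigma-A)_G\,u\big\}-2\hat\gamma^\top b\\
&\qquad+2\sum_j\lambda_j(u)|b_j|+w\|b-u\|_1^2 .
\end{align*}
The function $F_u$ is convex, and its value and a subgradient are obtained from a semidefinite program. Algorithm~\ref{alg} alternates its minimization with hard thresholding, as in~\cite{BD}.

\begin{algorithm}[t]
\caption{Iterated Least Favorable Lasso}\label{alg}
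\begin{algorithmic}
\State \textbf{Input:} $\Gh$, $(n_{jk})$, $s$, $\kappa$, $\Lambda$, $C_K$, $\delta$
\State $b^0\leftarrow0$
\For{$t=0,1,\dots,\lceil\log_2n\rceil-1$}
\State $u\leftarrow b^t$ with all but its $s$ largest elements in absolute value set to zero
\State $b^{t+1}\leftarrow$ a minimizer of $F_u$ up to additive error $n^{-2}$
\EndFor
\State \textbf{Output:} the last iterate $\check\beta$ (or $0$ if a step fails)
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}
We first determine what is possible without a limit on computation. We then analyze the two convex methods, and finally show that their sample size requirement is nearly necessary.

\subsection{Preliminaries}
\begin{Assumption}\label{ass}
We have $\Gamma_{jj}\le1$ for all $j$, and $\Sigma\succeq\kappa I$ with $\kappa>0$. For every $v$, the sub-Gaussian norm of $v^\top Z_i$ is at most $K(v^\top\Gamma v)^{1/2}$.
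\end{Assumption}
Gaussian data satisfy the last condition with a universal $K$. We assume no sparsity of $\Sigma$ or $\Sigma^{-1}$, no upper bound on $\|\Sigma\|$, and no lower bound on the nonzero coefficients.

We use two concentration results for $E=\Gh-\Gamma$. Both hold for every pattern.

\begin{Lemma}\label{lem:row}
Under Assumption~\ref{ass}, there is $C_K\ge1$, depending only on $K$, with the following property. Fix an index $j$ and a vector $x$ supported on a set $U$ such that $n_{jk}\ge\ell$ for all $k\in U$. With probability at least $1-\delta/(5p^2)$,
\[
\Big|\sum_{k\in U}E_{jk}x_k\Big|\le C_K\Big(\ell\,\|\Gamma_{UU}\|\sum_{k\in U}\frac{x_k^2}{n_{jk}}\Big)^{1/2}.
\]
\end{Lemma}

\begin{Lemma}\label{lem:op}
Suppose the data are Gaussian. With probability at least $1-\delta$, every nonempty $T$ with $R(T)\ell\le1$ satisfies
\[
\|E_{\bar T\bar T}\|\le250\sqrt{R(T)\ell}\ \|\Gamma_{\bar T\bar T}\|.
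\]
\end{Lemma}

For lower bounds, let $\mathcal P(S)$ be the class of centered Gaussian laws with $\Gamma_{jj}\le1$, $\Sigma\succeq I/4$, $\Lambda_S\le2$, and $\supp\beta\subseteq S$.

\subsection{Statistical Properties}
Let $\beta^S$ minimize $\Ls$ among vectors supported on $S$. Our main result does not require $\beta$ to be sparse.

\begin{Theorem}\label{th:subset}
Suppose the data are Gaussian and Assumption~\ref{ass} holds. For every pattern $M$, with probability at least $1-\delta$, the estimator~\eqref{eq:subset} satisfies
\[
\|\hat\beta-\beta\|_\Sigma^2\le\min_{S}\Big\{3\|\beta^S-\beta\|_\Sigma^2+C\kappa^{-2}\Lambda_S^2\,R(S)\,\ell\Big\}.
\]
\end{Theorem}
\begin{sproof}
A direct comparison of fits on two supports $S$ and $T$ involves $E_{ST}$, which may be large. We instead compare each fit with a vector supported on $S\cap T$. Both resulting differences are no longer than the difference between the fits, and they involve only $E_{\bar S\bar S}$ and $E_{\bar T\bar T}$. Lemma~\ref{lem:op} controls these blocks.
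\end{sproof}

The next theorem shows that $R(S)$ and $V(\beta)$ are the correct oracle rates.

\begin{Theorem}\label{th:lower}
Fix any pattern $M$ and any nonempty $S$.

{\rm(i)} For every estimator $\bar\beta$, which may depend on $S$,
\[
\sup_{P\in\mathcal P(S)}P\Big(\|\bar\beta-\beta\|_2^2\ge c\min\{R(S),1\}\Big)\ge\frac18 .
\]

{\rm(ii)} Suppose $S=\supp\beta$, $n_S\ge1$, and $\Gamma_{\bar S\bar S}\succeq\mu I$ with $\mu>0$. In the Gaussian model with unknown covariance that retains only the columns in $\bar S$, the trace of the Cram\'er--Rao bound for $\beta_S$ is at least $(\mu/\Lambda_S)^2V(\beta)$.
\end{Theorem}
\begin{sproof}
A change in $\Gamma_{jk}$ is visible in only $n_{jk}$ rows, but it moves the $j$-th normal equation in proportion to $\theta_k(\beta)$.
\end{sproof}

Take $\kappa=1/4$ and $\delta=1/p$ in Theorem~\ref{th:subset}. The resulting estimator does not depend on $S$, and on every class $\mathcal P(S)$ it satisfies
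\[
\|\hat\beta-\beta\|_2^2\le C\min\{R(S)\log p,\,1\}
\]
with probability at least $1-1/p$. It therefore matches the oracle bound in Theorem~\ref{th:lower}(i), for each pattern and each support, up to the logarithmic factor familiar from complete data. If a poorly observed variable does have a nonzero coefficient, $\beta$ need not be identifiable. Theorem~\ref{th:subset} then gives the best balance between omitting variables and estimating them.

We next turn to the convex methods, for which Gaussianity is not needed.

\begin{Theorem}\label{th:lf}
Under Assumption~\ref{ass}, for every pattern $M$, the following holds with probability at least $1-\delta$. For every $b$ whose support $S$ satisfies $\tau:=2\|W_{SS}\|/\kappa<1$, the estimator~\eqref{eq:lf} obeys
\[
\|\tilde\beta-\beta\|_\Sigma\le\frac{1+\tau}{1-\tau}\|b-\beta\|_\Sigma+\frac{4\,\big\|W_{S\bar S}\,|\theta(b)_{\bar S}|\big\|_2}{(1-\tau)\sqrt\kappa}.
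\]
\end{Theorem}
\begin{sproof}
Take a saddle point of~\eqref{eq:lf}. Form the matrix that equals the least favorable matrix on $S\times S$ and the true covariance elsewhere. It is feasible, and under it $\tilde\beta$ has no greater risk than $b$. It differs from the truth only on $S\times S$.
\end{sproof}

In particular, if $\beta$ has support $S$ of size $s$ and $n_S\ge16C_K^2s^2\ell/\kappa^2$, then
\[
\|\tilde\beta-\beta\|_\Sigma^2\le\frac{64C_K^2\,s(1+\|\beta\|_1)^2\ell}{\kappa\,n_S}.
\]
The iterated method replaces $s(1+\|\beta\|_1)^2/n_S$ by the oracle quantity $V(\beta)$.

\begin{Theorem}\label{th:iter}
Suppose Assumption~\ref{ass} holds, and fix any pattern $M$. Fix $b$ whose support $S$ satisfies $|S|\le s$, $\Lambda_S\le\Lambda$, and
\[
n_S\ge(400C_K/\kappa)^2\Lambda\,s^2\ell .
\]
With probability at least $1-\delta$, Algorithm~\ref{alg} runs in time polynomial in $n$ and $p$, and
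\[
\|\check\beta-\beta\|_\Sigma\le3\|b-\beta\|_\Sigma+8C_K\sqrt{\frac{\Lambda V(b)\ell}{\kappa}}+\frac3n .
\]
\end{Theorem}
\begin{sproof}
At $b$, the maximization over $\mathcal A$ costs only $3w\|b-u\|_1^2$. Hard thresholding bounds this by a small multiple of the previous squared error, so the iteration contracts.
\end{sproof}

With $b=\beta$, this matches both parts of Theorem~\ref{th:lower} up to the logarithm and the eigenvalue constants.

As an illustration, suppose the response is complete and the elements of column $j$ are observed independently with probability $\rho_j$. If $n\rho_j\rho_k\ge C\ell$ for $j,k\in S$, Chernoff's inequality gives
\[
V(\beta)\le\frac2n\Big(\sum_{j\in S}\frac1{\rho_j}\Big)\Big(1+\sum_{k\in S}\frac{\beta_k^2}{\rho_k}\Big)
\]
with probability at least $1-\delta$. In the main simulations of~\cite{TFN}, the $\rho_j$ are uniform on $(0,1)$. For fixed $S$ and $\log p=o(n)$, our squared error is then $O_P(\log p/n)$. The two smallest $\rho_j$ are of order $1/p$, so bounds based on the worst pair are void once $p\gg\sqrt n$.

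\subsection{Computational Properties}
Theorem~\ref{th:subset} gives a small error when $n_S\gg s\log p$, whereas Theorem~\ref{th:iter} needs $n_S$ of order $s^2\log p$. We show that this gap is inherent, assuming one case of the planted clique conjecture~\cite{Jer}. Algorithms may use randomness, Gaussian samples, and real arithmetic, as is customary in such reductions~\cite{BBH}.

\begin{Assumption}\label{ass:pc}
Plant a clique on a uniformly random set of $\lfloor p^{2/5}\rfloor$ vertices in an Erd\H os--R\'enyi graph with $p$ vertices and edge probability $1/2$. No polynomial-time algorithm recovers this set with probability at least $1/2$ for all large $p$.
\end{Assumption}

\begin{Theorem}\label{th:hard}
Let $s=\lfloor p^{2/5}\rfloor$ and $m_0=\lfloor cs^2/\log p\rfloor$, with $c$ sufficiently small. Under Assumption~\ref{ass:pc}, no estimator $\bar\beta$ running in time polynomial in $n$ and $p$ satisfies
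\[
P\big(\|\bar\beta-\beta\|_2^2\le1/100\big)\ge2/3
\]
for all large $p$, all $M$ and $S$ with $|S|=s$ and $n_S\ge m_0$, and all $P\in\mathcal P(S)$. This remains true if the response is always observed and $\|\Sigma_{TT}\|\le C$ whenever $|T|\le2s$.
\end{Theorem}
\begin{sproof}
We build both the pattern and the data from the graph. Observed covariances inside and outside the clique differ by order $1/s$, which is small enough to simulate. We then choose the unobserved covariances so that $\beta$ is supported exactly on the clique and $\Sigma$ remains well conditioned.
\end{sproof}

On these instances, estimator~\eqref{eq:subset} has squared error $O(\log^2p/s)$, which tends to zero. Moreover, if \emph{all} pairs were observed $m_0$ times, Lemmas~\ref{lem:row} and~\ref{lem:op} would supply the usual deviation and restricted eigenvalue conditions, and the Dantzig selector would attain the same rate in polynomial time. The hardness thus comes from missing values in irrelevant variables.

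Planted clique reductions in sparse estimation go back to~\cite{BR}, and our sampling step is a rejection kernel in the sense of~\cite{MW,BBH}. Evidence for an $s^2$ barrier with complete data was given in~\cite{KKMR,BDT} using negatively spiked covariances. Our construction also uses a negative spike, but those designs are ill-conditioned, whereas ours satisfies $\Sigma\succeq I/4$.

\section{Conclusion}
Under any missing pattern, sparse regression can be performed almost as accurately as if the irrelevant columns had been deleted in advance. Convex programming achieves this once each relevant pair has about $s^2$ observations, and under the planted clique conjecture that threshold is sharp up to logarithms. Our optimality statements treat the eigenvalue bounds as constants and do not address vanishing noise. We have not optimized numerical constants or evaluated the methods experimentally.

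\begin{thebibliography}{99}
\bibitem{RIFLE} S.~Baharlouei, K.~Ogudu, S.~Suen, and M.~Razaviyayn. RIFLE: Imputation and robust inference from low order marginals. \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{BBM} A.~Barron, L.~Birg\'e, and P.~Massart. Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem{BR} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem{BD} T.~Blumensath and M.~Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 27, 2009.
\bibitem{BBH} M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{BDT} R.-D.~Buhai, J.~Ding, and S.~Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.
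\bibitem{DZ} A.~Datta and H.~Zou. CoCoLasso for high-dimensional error-in-variables regression. \emph{Ann. Statist.}, 45, 2017.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Jer} M.~Jerrum. Large cliques elude the Metropolis process. \emph{Random Structures Algorithms}, 3, 1992.
\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.
\bibitem{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem{LW} P.-L.~Loh and M.~Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. \emph{Ann. Statist.}, 40, 2012.
\bibitem{MW} Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 43, 2015.
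\bibitem{RB} B.~Risebrow and T.~Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.
\bibitem{SS} B.~Stokell and R.~Shah. High-dimensional regression with potential prior information on variable importance. arXiv:2109.11281, 2021.
\bibitem{TFN} M.~Takada, H.~Fujisawa, and T.~Nishikawa. HMLasso: Lasso with high missing rate. arXiv:1811.00255, 2018.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{VDA} G.~Vinci, G.~Dasarathy, and G.~Allen. Graph quilting: Graphical model selection from partially observed covariances. arXiv:1912.05573, 2019.
\bibitem{WWBS} Y.~Wang, J.~Wang, S.~Balakrishnan, and A.~Singh. Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. \emph{J. Multivariate Anal.}, 174, 2019.
\bibitem{YLSL} G.~Yu, Q.~Li, D.~Shen, and Y.~Liu. Optimal sparse linear prediction for block-missing multi-modality data without imputation. \emph{J. Amer. Statist. Assoc.}, 115, 2020.
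\bibitem{ZA} L.~Zheng and G.~Allen. Graphical model inference with erosely measured data. arXiv:2210.11625, 2022.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}

We use the following standard bound. If $g$ is a standard Gaussian vector and $B$ is a square matrix, then
\begin{equation}\label{eq:hw}
\Pr\big(|g^\top Bg-\tr B|>2\|B\|_{\rm F}\sqrt z+2\|B\|z\big)\le2e^{-z}\qquad(z>0).
\end{equation}
It follows by symmetrizing and diagonalizing $B$ and using $\log{\rm E}\,e^{t(g_1^2-1)}\le t^2/(1-2|t|)$ for $|t|<1/2$; see~\cite{LM}.

\subsection{Proof of Proposition~\ref{prop:blind}}
\begin{proof}
Suppose a minimizer $b$ is consistent under both laws. All limits below are in probability. Since $\tilde\Sigma$ is PSD, $|\tilde\Sigma_{12}|\le1+o_P(1)$. With probability tending to one, $b_1>0$, and the first optimality condition gives $\lambda=\hat\gamma_1-(\tilde\Sigma b)_1\to0$. The second gives $|\hat\gamma_2-(\tilde\Sigma b)_2|\le\lambda$, so $\tilde\Sigma_{12}\to\pm1/2$ under $P_\pm$. This is impossible, because the observed covariates have the same distribution under both laws.
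\end{proof}

\subsection{Proof of Lemma~\ref{lem:row}}
\begin{proof}
Let $a_{ik}=M_{ij}M_{ik}x_k/n_{jk}$ for $k\in U$, let $a_{ik}=0$ otherwise, and put $v=\sum_{k\in U}x_k^2/n_{jk}$. The quantity of interest is the sum of the centered independent variables $Z_{ij}a_i^\top Z_i-{\rm E}[Z_{ij}a_i^\top Z_i]$. The $i$-th has sub-exponential norm at most $CK^2\|\Gamma_{UU}\|^{1/2}\|a_i\|_2$. Moreover,
\[
\sum_i\|a_i\|_2^2=v,\qquad\max_i\|a_i\|_2^2\le\sum_{k\in U}x_k^2/n_{jk}^2\le v/\ell .
\]
Bernstein's inequality~\cite[Theorem~2.8.1]{Ver} bounds the absolute value of the sum by $CK^2(\|\Gamma_{UU}\|v\ell)^{1/2}$, except with probability $2e^{-4\ell}\le\delta/(5p^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:op}}
\begin{proof}
\emph{Step 1: a fixed matrix.}
Let $U$ be an index set whose pairwise counts are positive. Let $A$ be supported on $U\times U$, and put $A'_{jk}=A_{jk}/n_{jk}$ there. Then $\langle A,\Gh\rangle=\sum_iZ_i^\top D_iA'D_iZ_i$, where $D_i$ is the diagonal matrix formed from the $i$-th row of $M$. We have $\sum_i\|D_iA'D_i\|_{\rm F}^2=\sum_{j,k}A_{jk}^2/n_{jk}$ and $\|D_iA'D_i\|\le\|A'\|$. By~\eqref{eq:hw}, except with probability $2e^{-z}$,
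\begin{equation}\label{eq:fixed}
|\langle A,E\rangle|\le2\|\Gamma_{UU}\|\Big\{\Big(z\sum_{j,k\in U}A_{jk}^2/n_{jk}\Big)^{1/2}+z\|A'\|\Big\}.
\end{equation}

\emph{Step 2: a finite family.}
Let $\mathcal G$ consist of the multiples of $1/(4(p+1))$ in $[-1,1]$. Consider a list of $t\ge1$ distinct indices $j_1,\dots,j_t$ with positive pairwise counts, together with values $x_{j_1},\dots,x_{j_t}\in\mathcal G$. Put $\nu=\lfloor\log_2t\rfloor$. Associate with the list the matrix whose only possibly nonzero elements are
\[
A_{j_aj_a}=x_{j_a}^2,\qquad A_{j_aj_{a'}}=2x_{j_a}x_{j_{a'}}\qquad(2^\nu\le a\le t,\ a'<a).
\]
There are at most $(36p^2)^t$ lists of length $t$. Since $\sum_{t\ge1}2(36p^2)^te^{-6t\ell}\le\delta$, with probability at least $1-\delta$ the bound~\eqref{eq:fixed} holds for all lists, with $z=6t\ell$. We work on this event.

\emph{Step 3: ordering the coordinates.}
Fix $T$ as in the lemma and put $r=R(T)$. Let $x\in\mathcal G^{\bar T}$ satisfy $\|x\|_2\le1$. For $j\in\bar T$, define
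\[
v_j=\sum_{k\in\bar T}x_k^2/n_{jk},\qquad q_j=x_j^2+v_j/r .
\]
Then $\sum_jq_j\le2$ and $4x_j^2v_j\le rq_j^2$. Order $\bar T$ by decreasing $q_j$. Let $B_\nu$ contain the indices in positions $2^\nu,\dots,\min\{2^{\nu+1}-1,|\bar T|\}$, and let $q^{(\nu)}=\max_{j\in B_\nu}q_j$. Monotonicity gives
\begin{equation}\label{eq:cond}
\sum_\nu2^\nu q^{(\nu)}\le2\sum_jq_j\le4 .
\end{equation}

Let $A_\nu$ be the matrix associated with the initial segment of this ordering that ends with $B_\nu$. Then $x^\top E_{\bar T\bar T}x=\sum_\nu\langle A_\nu,E\rangle$, and
\[
\sum_{j,k\in\bar T}(A_\nu)_{jk}^2/n_{jk}\le\sum_{j\in B_\nu}4x_j^2v_j\le2^\nu r(q^{(\nu)})^2 .
\]
For unit vectors $f$ and $g$, the Cauchy--Schwarz inequality gives
\[
|f^\top A_\nu'g|\le\Big(\sum_{j\in B_\nu}4f_j^2x_j^2v_j\Big)^{1/2}\Big(\sum_{j,k\in\bar T}\frac{g_k^2}{n_{jk}}\Big)^{1/2}\le rq^{(\nu)} .
\]
Apply~\eqref{eq:fixed} with $z\le12\cdot2^\nu\ell$, and sum using~\eqref{eq:cond}. Since $r\ell\le1$,
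\[
|x^\top E_{\bar T\bar T}x|\le8\|\Gamma_{\bar T\bar T}\|\big(\sqrt{12r\ell}+12r\ell\big)\le125\|\Gamma_{\bar T\bar T}\|\sqrt{r\ell}.
\]
Rounding a unit vector toward zero onto $\mathcal G$ moves it by at most $1/4$, and thus changes its quadratic form by at most $\|E_{\bar T\bar T}\|/2$. The assertion follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:subset}}
\begin{proof}
Work on the event of Lemma~\ref{lem:op}. For nonempty admissible $T$, we have $\|\Gamma_{\bar T\bar T}\|\le2\|\Gh_{\bar T\bar T}\|\le3\|\Gamma_{\bar T\bar T}\|$, so
\begin{equation}\label{eq:ehat}
\|E_{\bar T\bar T}\|\le\hat\epsilon(T)\le3\epsilon(T)\Lambda_T .
\end{equation}
Let $S$ be admissible. Since $\kappa\|\beta^S\|_2^2\le\|\beta^S\|_\Sigma^2\le\Gamma_{00}\le1$, the pair $(\beta^S,S)$ is feasible in~\eqref{eq:subset}. Write $T=\hat T$, $\theta=\theta(\beta^S)$, $\hat\theta=\theta(\hat\beta)$, and $\Delta=\hat\beta-\beta^S$. Optimality gives
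\begin{equation}\label{eq:basic}
\Ls(\hat\beta)-\Ls(\beta^S)\le\theta^\top E\theta-\hat\theta^\top E\hat\theta+8\kappa^{-2}\{\hat\epsilon(S)^2-\hat\epsilon(T)^2\}.
\end{equation}

Let $\phi$ equal $\theta$ on $\bar S\cap\bar T$ and zero elsewhere. The vectors $\theta-\phi$ and $\hat\theta-\phi$ are supported on the disjoint sets $S\setminus T$ and $T$. Hence
\[
\|\theta-\phi\|_2^2+\|\hat\theta-\phi\|_2^2=\|\Delta\|_2^2 .
\]
By symmetry of $E$,
\[
\theta^\top E\theta-\hat\theta^\top E\hat\theta=(\theta-\phi)^\top E(\theta+\phi)-(\hat\theta-\phi)^\top E(\hat\theta+\phi).
\]
The first term involves only $E_{\bar S\bar S}$ and vanishes if $S=\emptyset$. The second involves only $E_{\bar T\bar T}$ and vanishes if $T=\emptyset$. Since $\kappa\le1$, each of $\theta,\hat\theta,\phi$ has squared norm at most $2/\kappa$. Therefore
\begin{align*}
\theta^\top E\theta-\hat\theta^\top E\hat\theta
&\le2\sqrt{2/\kappa}\,\{\hat\epsilon(S)^2+\hat\epsilon(T)^2\}^{1/2}\|\Delta\|_2\\
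&\le\frac\kappa4\|\Delta\|_2^2+8\kappa^{-2}\{\hat\epsilon(S)^2+\hat\epsilon(T)^2\}.
\end{align*}
Insert this in~\eqref{eq:basic} and use $\kappa\|\Delta\|_2^2\le2\|\hat\beta-\beta\|_\Sigma^2+2\|\beta^S-\beta\|_\Sigma^2$. We obtain
\[
\|\hat\beta-\beta\|_\Sigma^2\le3\|\beta^S-\beta\|_\Sigma^2+32\kappa^{-2}\hat\epsilon(S)^2 .
\]
By~\eqref{eq:ehat}, this proves the bound for admissible $S$. The choice $S=\emptyset$ gives $\|\hat\beta-\beta\|_\Sigma^2\le3$. This covers all inadmissible $S$ for large $C$, since they satisfy $R(S)\ell>500^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
(i) We perturb covariances, as in~\cite{WWBS}, and apply Assouad's argument. Let
\[
R'=\max_{k\in\bar S}\sum_{j\in S\setminus\{k\}}1/n_{jk}.
\]
For $j\in S$, both $1/n_{jj}$ and $1/n_{00}$ are at most $1/n_{j0}\le R'$. Thus $R(S)\le3R'$. Fix a maximizing $k$ and put $J=S\setminus\{k\}$. Choose $\alpha_j\ge0$, $j\in J$, with
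\[
n_{jk}\alpha_j^2\le1/128,\qquad\|\alpha\|_2^2=\min\{R',1\}/128 .
\]

Let $h$ be supported on $J$ with $h_j=\pm\alpha_j$. If $k=0$, set $\Gamma=I+e_0h^\top+he_0^\top$, for which $\beta=h$. If $k\in S$, set
\[
\Gamma=I+e_k(h+e_0/2)^\top+(h+e_0/2)e_k^\top,\qquad\text{for which}\quad\beta=\frac{e_k-h}{2(1-\|\alpha\|_2^2)}.
\]
In both cases, $\Gamma$ has unit diagonal and eigenvalues in $[1/4,7/4]$, so the law belongs to $\mathcal P(S)$. For $j\in J$, we have $|\beta_j|\ge\alpha_j/2$, and flipping $h_j$ flips $\beta_j$.

For covariance matrices $A,B\succeq I/4$, the symmetrized Kullback--Leibler divergence between the centered Gaussian laws is
\[
\tfrac12\tr\{A^{-1}(A-B)B^{-1}(A-B)\}\le8\|A-B\|_{\rm F}^2 .
\]
Flipping $h_j$ affects only the rows that contain both $j$ and $k$. The divergence between the two data distributions is thus at most $64n_{jk}\alpha_j^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

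Draw the signs uniformly. For each $j$ with $\alpha_j>0$, the event $\bar\beta_j\beta_j\le0$ then has probability at least $1/4$. The variable
\[
Y=\|\alpha\|_2^{-2}\sum_{j\in J}\alpha_j^2\,1\{\bar\beta_j\beta_j\le0\}\in[0,1]
\]
has mean at least $1/4$, so $\Pr(Y\ge1/8)\ge1/8$. Finally, $\|\bar\beta-\beta\|_2^2\ge\|\alpha\|_2^2Y/4$.

(ii) Use the parameters $\Gamma_{jk}$ with $j\le k$ in $\bar S$. Let $O_i\subseteq\bar S$ be the set observed in row $i$. The Fisher information in a symmetric direction $H$ is
\[
\frac12\sum_i\tr\{(\Gamma_{O_iO_i}^{-1}H_{O_iO_i})^2\}\le\frac1{\mu^2}\sum_{j\le k}n_{jk}H_{jk}^2 .
\]
It is positive for $H\ne0$ because $n_S\ge1$. The inverse information matrix therefore dominates $\mu^2\operatorname{diag}(1/n_{jk})$.

The derivative of $\beta_S=\Sigma_{SS}^{-1}\gamma_S$ in direction $H$ is $\Sigma_{SS}^{-1}(H\theta)_S$, where $\theta=\theta(\beta)_{\bar S}$. For the coordinate direction $\Gamma_{jk}$, the value of $\|(H\theta)_S\|_2^2$ is $\theta_k^21\{j\in S\}+\theta_j^21\{k\in S\}$ if $j<k$, and $\theta_j^21\{j\in S\}$ if $j=k$. Dividing these values by $n_{jk}$ and summing gives $V(\beta)$. Since $\|\Sigma_{SS}\|\le\Lambda_S$, the assertion follows.
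\end{proof}

\subsection{Proof of Theorem~\ref{th:lf}}
\begin{proof}
By Lemma~\ref{lem:row} with $x=e_k$ and a union bound, $(\Sigma,\gamma)\in\mathcal K$ with probability at least $1-\delta$. Work on this event, and write $Q(b;A,g)=b^\top Ab-2g^\top b$.

The objective in~\eqref{eq:lf} dominates $Q(\cdot\,;\Sigma,\gamma)$, so it has a minimizer $\tilde\beta$. The set $\mathcal K$ is compact and convex, and $Q$ is linear in $(A,g)$. By Danskin's theorem, the subdifferential at $\tilde\beta$ consists of the vectors $2(A\tilde\beta-g)$ for maximizing pairs $(A,g)$. Some maximizing pair $(\tilde A,\tilde g)$ therefore satisfies $\tilde A\tilde\beta=\tilde g$. As $\tilde A\succeq0$, the vector $\tilde\beta$ minimizes $Q(\cdot\,;\tilde A,\tilde g)$.

Fix $b$ and $S$ as in the theorem. Let $D$ equal $\tilde A-\Sigma$ on $S\times S$, let $d$ equal $\tilde g-\gamma$ on $S$, and let both vanish elsewhere. Since $|D_{jk}|\le2W_{jk}$, we have $\|D\|\le\tau\kappa$ and $\Sigma+D\succeq0$. Each element of $(\Sigma+D,\gamma+d)$ is the corresponding element of $(\Sigma,\gamma)$ or of $(\tilde A,\tilde g)$. Hence this pair lies in $\mathcal K$, and
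\[
Q(\tilde\beta;\Sigma+D,\gamma+d)\le Q(\tilde\beta;\tilde A,\tilde g)\le Q(b;\tilde A,\tilde g)=Q(b;\Sigma+D,\gamma+d).
\]
With $\Delta=\tilde\beta-b$ and $\eta=\|W_{S\bar S}|\theta(b)_{\bar S}|\|_2$, rearranging gives
\[
\Ls(\tilde\beta)-\Ls(b)\le-\Delta^\top D\Delta+2\Delta^\top(d-Db)\le\tau\kappa\|\Delta\|_2^2+4\eta\|\Delta\|_2 .
\]
Put $x=\|\tilde\beta-\beta\|_\Sigma$ and $x_0=\|b-\beta\|_\Sigma$. Since $\sqrt\kappa\|\Delta\|_2\le x+x_0$,
\[
x^2-x_0^2\le\tau(x+x_0)^2+4\eta(x+x_0)/\sqrt\kappa .
\]
Dividing by $x+x_0$, when it is nonzero, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:iter}}
\begin{proof}
By~\eqref{eq:m}, the hypothesis says $n_S\ge m$. Thus $\bar S\times\bar S\subseteq G$, and no variable in $S$ is removed. The iterates are supported on the retained covariates, while $\Ls$ and $\beta$ keep their original meanings. For retained $j$, define
\[
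\xi_j(u)=\sum_{k\ge0:\,(j,k)\in G}E_{jk}\theta_k(u).
\]
At most $(p+1)^2+p\le5p^2$ applications of Lemma~\ref{lem:row} show that, with probability at least $1-\delta$,
\[
|E_{jk}|\le C_K\sqrt{\ell/n_{jk}}\le w\ \text{ on }G,\qquad|\xi_j(b)|\le\lambda_j(b)\ \text{ for all retained }j .
\]
The rest of the proof is deterministic on this event.

\emph{Step 1: bounds on $F_u$.}
The true covariance of the retained covariates belongs to $\mathcal A$. Let $F_u^0$ be $F_u$ with the maximum replaced by the value at this matrix. Then $F_u\ge F_u^0$, and for some number $c_u$ that does not depend on $x$,
\[
F_u^0(x)=\Ls(x)-2x^\top\xi(u)+2\sum_j\lambda_j(u)|x_j|+w\|x-u\|_1^2+c_u .
\]
Put $h=u-b$. Since $S\times S\subseteq G$, we have $b^\top(A-\Sigma)b=b^\top(A-\Sigma)_Gb$, and therefore
\[
F_u(b)-F_u^0(b)=\max_{A\in\mathcal A}h^\top(A-\Sigma)_Gh\le3w\|h\|_1^2 .
\]

\emph{Step 2: one iteration.}
Let $x$ minimize $F_u$ up to $n^{-2}$, and put $\Delta=x-b$. Step~1 gives
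\begin{align*}
\Ls(x)-\Ls(b)\le{}&2\Delta^\top\xi(u)+2\sum_j\lambda_j(u)(|b_j|-|x_j|)\\
&+4w\|h\|_1^2-w\|\Delta-h\|_1^2+n^{-2}.
\end{align*}
We have $|\xi_j(u)|\le\lambda_j(b)+w\|h\|_1$ and $|\lambda_j(u)-\lambda_j(b)|\le w\|h\|_2\le w\|h\|_1$. Also, $|\Delta_j|+|b_j|-|x_j|$ is zero outside $S$ and at most $2|\Delta_j|$ on $S$. The first two terms on the right are thus at most
\[
4\sum_{j\in S}\lambda_j(b)|\Delta_j|+4w\|h\|_1\|\Delta\|_1 .
\]
Let $\eta^2=\sum_{j\in S}\lambda_j(b)^2=C_K^2\Lambda\ell V(b)$. Using $4\|h\|_1\|\Delta\|_1\le8\|h\|_1^2+\|\Delta-h\|_1^2$, we obtain
\begin{equation}\label{eq:step}
\Ls(x)-\Ls(b)\le4\eta\|\Delta\|_2+12w\|h\|_1^2+n^{-2}.
\end{equation}

\emph{Step 3: contraction.}
Let $d=\|b-\beta\|_\Sigma$ and $z_t=\|b^t-\beta\|_\Sigma+d$. The pilot $u$ is a closest $s$-sparse vector to $b^t$, so $\|h\|_2\le2\|b^t-b\|_2\le2z_t/\sqrt\kappa$. As $h$ is $2s$-sparse,
\[
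12w\|h\|_1^2\le96wsz_t^2/\kappa\le z_t^2/4 .
\]
Inequality~\eqref{eq:step} now gives $z_{t+1}(z_{t+1}-2d)\le4\eta z_{t+1}/\sqrt\kappa+z_t^2/4+n^{-2}$. Hence
\[
z_{t+1}\le2d+4\eta/\sqrt\kappa+1/n+z_t/2 .
\]
Since $z_0\le1+d$, induction yields
\begin{equation}\label{eq:rec}
\|b^t-\beta\|_\Sigma\le3d+8\eta/\sqrt\kappa+2/n+2^{-t}.
\end{equation}
Taking $t=\lceil\log_2n\rceil$ proves the error bound.

\emph{Step 4: running time.}
We have $m\le n$, so $\kappa\ge w\ge n^{-1/2}$. The elements of matrices in $\mathcal A$ are bounded by $2$, and $\mathcal A$ contains the Frobenius ball of symmetric matrices of radius $w$ around the true covariance. Our event also implies $|\xi_j(0)|\le\lambda_j(0)$. Thus~\eqref{eq:rec} holds with $b=0$, and all exact or approximate minimizers encountered have Euclidean norm at most $7/\sqrt\kappa$. With these bounds, the ellipsoid method~\cite{GLS} solves the inner and outer convex problems to the required accuracy in polynomial time.
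\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}}
\begin{proof}
Suppose such an estimator exists. Given a graph $H_0$ with planted clique $S$, we use it to recover $S$.

\emph{Step 1: the pattern.}
Form $H$ by adding each non-edge of $H_0$ independently with probability $1/2$. Given $S$, the pairs not contained in $S$ belong to $H$ independently with probability $3/4$. Given $(S,H)$, the edges of $H$ not contained in $S$ belong to $H_0$ independently with probability $2/3$.

For each edge $\{j,k\}$ of $H$, create $m_0$ rows in which exactly $y,X_j,X_k$ are observed. Then $n\le m_0p^2$ and $n_S\ge m_0$.

\emph{Step 2: the regression model.}
This step is used only in the analysis. For $j\notin S$, let $N_j\subseteq S$ be its set of non-neighbors in $H$. By Hoeffding's inequality, with probability $1-o(1)$, all distinct $j,k\notin S$ satisfy
\[
|N_j|=s/4+O(\sqrt{s\log p}),\qquad|N_j\cap N_k|=s/16+O(\sqrt{s\log p}).
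\]
On this event, let $u_j=\one_S/s-\one_{N_j}/|N_j|\in\mathbb R^S$. Then $u_j^\top\one_S=0$, $\|u_j\|_2^2=O(1/s)$, and
\[
u_j^\top u_k=\frac{|N_j\cap N_k|}{|N_j||N_k|}-\frac1s=O\big(s^{-3/2}\sqrt{\log p}\big)\qquad(j\ne k).
\]
Define a symmetric $p\times p$ matrix $\Psi$ with unit diagonal by
\begin{align*}
\Psi_{SS}&=I,\\
\Psi_{Sj}&=\one_S/s+u_j&&(j\notin S),\\
\Psi_{jk}&=2/s+8\,u_j^\top u_k\,1\{\{j,k\}\notin H\}&&(j,k\notin S,\ j\ne k).
\end{align*}
On an edge of $H$, the value of $\Psi_{jk}$ is $0$ if the edge lies in $S$, and $2/s$ otherwise. Moreover, $\Psi\one_S=\one$, the vector of all ones.

The Schur complement of the $S$ block in $\Psi-I/2$ has diagonal elements $1/2-2/s-2\|u_j\|_2^2$ and off-diagonal elements
\[
8\,u_j^\top u_k\,\big(1\{\{j,k\}\notin H\}-1/4\big).
\]
Given $S$ and the sets $N_j$, the elements above the diagonal are independent and centered. A symmetric matrix of order at most $p$ with such elements, bounded by $B$, and with zero diagonal has norm $O(B\sqrt p)$ with probability $1-o(1)$~\cite[Corollary~4.4.8]{Ver}. Here this is $O(\sqrt{p\log p/s^3})=o(1)$. Hence $\Psi\succeq I/2$ with probability $1-o(1)$.

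On these events, let $y\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,\Psi)$ be independent, and set
\begin{equation}\label{eq:model}
X=(y\one/\sqrt s+\zeta)/\sqrt2 .
\end{equation}
Then $\Sigma=(\Psi+\one\one^\top/s)/2\succeq I/4$, all variances are at most $1$, and $\gamma=\one/\sqrt{2s}$. Since $\Sigma\one_S=\one$,
\[
\beta=\one_S/\sqrt{2s}.
\]
The matrix $\Gamma_{\bar S\bar S}$ is a rank-one matrix of norm $3/2$ plus a diagonal matrix of norm $1/2$. Thus the law belongs to $\mathcal P(S)$. All off-diagonal elements of $\Sigma$ are $O(1/s)$, so $\|\Sigma_{TT}\|\le C$ whenever $|T|\le2s$.

\emph{Step 3: sampling without knowing $S$.}
Let $P_1$ and $P_2$ be the laws of $m_0$ independent standard bivariate Gaussian vectors with correlations $0$ and $r=2/s$, respectively. Under $P_1$, the variable $\log(dP_1/dP_2)$ is a Gaussian quadratic form plus a constant. Its mean is $O(m_0r^2)$, and its matrix has Frobenius norm $O(r\sqrt{m_0})$ and operator norm $O(r)$. By~\eqref{eq:hw}, for small $c$ and large $p$,
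\[
P_1(dP_1/dP_2>3/2)\le p^{-3}.
\]
The negative part of the signed measure $3P_2-2P_1$ therefore has mass $\omega\le2p^{-3}$. The probability measure $P_3=(3P_2-2P_1)_+/(1+\omega)$ makes $\frac23P_1+\frac13P_3$ differ from $P_2$ by at most $\omega$ in total variation. We can sample $P_3$ by drawing from $P_2$ and accepting with probability $(1-\frac23\,dP_1/dP_2)_+$. Each attempt succeeds with probability at least $1/3$, so stopping after $p$ attempts adds an error of at most $(2/3)^p$.

Independently for each edge $\{j,k\}$ of $H$, draw the $m_0$ values of $(\zeta_j,\zeta_k)$ from $P_1$ if the edge belongs to $H_0$, and from $P_3$ otherwise. Draw an independent $y$ for every row and apply~\eqref{eq:model} to the two coordinates. This takes polynomial time and does not use $S$.

Given $(S,H)$, the edges in $S$ receive the law $P_1$, and the others independently receive $\frac23P_1+\frac13P_3$. On the events of Step~2, the simulated data are therefore within total variation distance $O(1/p)$ of data from~\eqref{eq:model} under the pattern of Step~1.

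\emph{Step 4: recovering the clique.}
With probability at least $2/3-o(1)$, the estimator satisfies $\|\bar\beta-\beta\|_2^2\le1/100$. Let $T=\{j:\bar\beta_j>1/\sqrt{8s}\}$. Each index in the symmetric difference of $T$ and $S$ contributes at least $1/(8s)$ to the squared error, so there are at most $0.08s$ such indices.

Every vertex of $S$ then has at least $0.92s-1$ neighbors in $T$ in the graph $H_0$. With probability $1-o(1)$, every other vertex has at most $0.6s$ neighbors in $S$, and hence at most $0.68s$ in $T$. Returning the vertices with at least $0.8s$ neighbors in $T$ recovers $S$ with probability at least $2/3-o(1)$. This contradicts Assumption~\ref{ass:pc}.
\end{proof}

\end{document}
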